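# Buying Consent with Probability: Experiment-as-Market When Subjects Can Refuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trial with several treatments, a person who wants one of them may refuse to enroll for fear of another. I ask whether the artificial money of Narita's Experiment-as-Market (EXAM) can buy her consent. Subjects maximize expected willingness-to-pay (WTP), which is private. Enrolling is costless, and refusers get the control. The targets are the average effects on a bounded outcome among everyone who prefers some treatment to the control. Suppose there are at least two treatments and WTP has a regular density, such as a normal one. With $n$ invited subjects, the worst-case mean squared error of a standard trial does not vanish. That of posted-price EXAM is at best of order $n^{-2/3}$, reached with a probability floor of order $n^{-1/3}$. Replacing the floor by a logarithmic charge for variance gives order $(\log n)^2/n$. No voluntary, incentive compatible design without payments, adaptive or not, has a smaller leading constant. For arbitrary WTP distributions, a monopoly revenue problem determines the best error up to universal constants.

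*Keywords:* Informed Consent, External Validity, Multi-Arm Trial, Market Design, Minimax Estimation

## 1 Introduction

Most Randomized Controlled Trials (RCTs) run on volunteers, and who volunteers depends on the odds. Consider a patient who values drug A at $+1$ and drug B at $-10$, both relative to usual care. She refuses a trial with three equally likely arms, so that trial learns nothing about either drug's effect on people like her. Yet she would accept a 60% chance of A, a 5% chance of B, and usual care otherwise. A chance at the drug she wants can pay her for risking the one she fears.

Narita's (2019, 2021) Experiment-as-Market (EXAM) is a natural place for such trades. Its subjects spend an artificial budget on assignment probabilities, as in Hylland and Zeckhauser (1979), and a floor $\epsilon$ keeps every probability positive. Narita takes the set of subjects as given. He suggests that EXAM may help recruitment, and he leaves endogenous participation and the choice of $\epsilon$ open.

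This paper asks how much external validity artificial money can buy. I target the average treatment effects among the *willing*, those who prefer at least one treatment to the control. Two things make this hard. Nobody can be paid more than one unit of probability. And since willingness-to-pay (WTP) is private, terms meant for the reluctant are open to everybody.

I propose a design that I call the *Consent Market*. It keeps EXAM's budget and prices $\pi_t$ and removes the floor. Each subject may refuse, or choose any probabilities $p_1,\dots,p_m$ of the $m$ treatments with

$$\sum_{t=1}^m \pi_tp_t+\frac1L\log\Big(\sum_{t=1}^m\frac1{p_t}\Big)\le 1. \tag{1}$$

The second term charges her for the logarithm of the variance she adds to the estimates. The parameter $L$ is about $\frac12\log n$.

The table reports minimax mean squared errors for outcomes in $[0,1]$. It assumes $m\ge2$, costless enrollment, and a positive, continuous WTP density with moderate tails. The constant $K$ is explicit.

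| Design | Error as $n\to\infty$ |
|---|---|
| Any RCT | does not vanish |
| Posted-price EXAM with the best floor | order $n^{-2/3}$ |
| Consent Market with unit prices | $K(\log n)^2/n$ |
| Best voluntary, incentive compatible design | $K(\log n)^2/n$ |
| Best voluntary design if WTP were observed | $2K(\log n)/n$ |

The Consent Market attains the optimal constant without knowing the WTP distribution. It also gives each subject, in the limit, the welfare of EXAM with no floor.

I then drop all assumptions on the WTP distribution. The best error is determined, up to universal constants, by the revenue of a monopolist who is paid in probability of the treatment under study. With two treatments, this yields a necessary and sufficient condition for the usual $1/n$ error.

Section 2 motivates the target. Section 3 defines the designs, Section 4 studies welfare and incentives, and Section 5 studies information. Section 6 concludes. Proofs are in the Appendix.

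### 1.1 Comparison with Existing Designs

**Designs with Payments.** Chassang et al. (2012) screen subjects with menus of treatment probabilities and cash prices. Roth and Schoenebeck (2012) and Chen et al. (2018) minimize the variance of inverse-probability estimates when data must be bought from people with private costs. I share their combination of screening and weighting. Here there is no cash, the means of payment is capped for each subject, and which treatment can serve as payment is itself private.

**Designs without Payments.** The closest work is Li and Slivkins (2022). They secure participation by mixing exploration with a favorable arm, using the experimenter's superior information. With finitely many types, they obtain errors of order $1/n$, optimal up to constants among designs whose main stage does not adapt to data. My model has no informational lever and does not nest theirs. It allows a continuum of types, and so subjects who are arbitrarily hard to recruit. This changes the rate and makes a uniform exploration floor polynomially suboptimal. My bounds also cover adaptive designs and give the exact constant. Kaji (2026) elicits favorite arms to handle noncompliance after assignment, whereas I study refusal before it.

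**Statistical and Pricing Methods.** Khan and Tamer (2010) show that propensity scores near zero can rule out root-$n$ estimation. Here the scores are chosen, and incentives force them toward zero. My proofs use the envelope argument of Myerson (1981), the van Trees inequality (Gill and Levit 1995), and the modulus approach of Donoho and Liu (1991). The behavior induced by (1) has relatives in the log-uniform random prices of Bergemann and Schlag (2008) and the inverse-gap sampling of Abe and Long (1999).

## 2 Why the Willing?

Randomization changes who enrolls (Heckman 1992), and so do the assignment probabilities (Malani 2008). An RCT's estimand therefore depends on its allocation ratio. The willing population does not. It consists of everyone who would strictly want to join at least one trial of these treatments.

It is also essentially the largest population that a voluntary experiment without payments can study, since a person who dislikes every treatment accepts no chance of any. Effects on the willing compare all treatments on the same people, including those who enter with a bad opinion of some of them. Such people matter if the trial's findings will change opinions or determine which treatment is offered.

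With a single treatment, an RCT already enrolls all the willing. The question arises only with two or more.

## 3 The Consent Market

### 3.1 Framework

A design problem consists of:

- Treatments $t=1,\dots,m$ with $m\ge2$, and a control $0$.
- Invited subjects $i=1,\dots,n$, each with private WTP $w_i\in\mathbb R^m$ relative to the control and potential outcomes $Y_i(0),\dots,Y_i(m)\in[0,1]$.
- A distribution $F$ of WTP. Subjects are iid from an unknown law $P$ whose WTP marginal is $F$. Outcomes may depend on WTP in any way.

Let $W=\{w:\max_tw_t>0\}$ and assume $\rho=F(W)>0$. The targets are

$$\tau_t=E[Y(t)-Y(0)\mid w\in W].$$

A *lottery* is an element of $\Delta=\{p\in\mathbb R^m_+:\sum_tp_t\le1\}$, with control probability $p_0=1-\sum_tp_t$. A subject values it at $w\cdot p$. Refusal is the lottery $0$, and a subject who enrolls complies with her draw. There are no covariates, as within one of EXAM's classes of equal predicted effects.

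A *design* collects all WTP reports and then assigns subjects $1,\dots,n$ in turn. The arm $D_i$ may depend on all reports, on a random seed, and on earlier assignments and observed outcomes $Y_j=Y_j(D_j)$. Let $p_i^P(w)$ be subject $i$'s lottery if she reports $w$ and the others are truthful.

Let $\mathcal R$ be the set of measurable *rules* $p:\mathbb R^m\to\Delta$ such that

$$w\cdot p(w)\ge0\quad\text{and}\quad w\cdot p(w)\ge w\cdot p(w')\qquad\text{for all }w,w'. \tag{2}$$

These are the consent and incentive constraints. A design is *feasible* if $p_i^P\in\mathcal R$ for all $i$ and $P$.

The *risk* of a design under truthful reporting is

$$R_n=\inf_{\hat\tau}\sup_P\sum_{t=1}^mE(\hat\tau_t-\tau_t)^2 .$$

The estimator may use $F$, the seed, and all reports, assignments, and observed outcomes. This only strengthens my lower bounds.

I call $F$ *regular* if it has a positive continuous density with $f(w)\le C(1+\|w\|)^{-m-1}$. Every nondegenerate normal distribution is regular.

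### 3.2 Experimental Designs

The three designs below each post a menu of lotteries. A subject takes her best lottery if its value is positive and refuses otherwise. Arms are then drawn independently. Every such design is feasible, with truthful choice a dominant strategy.

**Definition 1 (RCT).** The menu is one lottery $r$ with $r_{\min}=\min_{0\le t\le m}r_t>0$.

Normalize the budget to one and fix prices $\pi\in[1,\infty)^m$. Unit prices describe treatments in ample supply.

**Definition 2 (Posted-price EXAM).** For $\epsilon\in(0,r_{\min}]$ and $q=\epsilon/r_{\min}$, the menu is

$$\{(1-q)p+qr:\ p\in\Delta,\ \pi\cdot p\le1\}.$$

This is Narita's (2019) mixture of market demand with the RCT, with prices held fixed as they are in a large market.

**Definition 3 (Consent Market).** For $L>2\log(2m\|\pi\|_1)$, the menu consists of the lotteries with positive entries that satisfy (1).

With $N$ enrolled subjects and chosen lotteries $p_i$, I use the estimator

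$$\hat\tau_t=\frac1N\sum_{i\text{ enrolled}}\Big(Y_i-\frac12\Big)\Big(\frac{1\{D_i=t\}}{p_{it}}-\frac{1\{D_i=0\}}{p_{i0}}\Big), \tag{3}$$

and set $\hat\tau_t=0$ if $N=0$. It requires neither $F$ nor data on refusers.

## 4 Welfare and Incentive

### 4.1 Welfare

The *floor-free market* has the menu $\{p\in\Delta:\pi\cdot p\le1\}$. The Consent Market approaches it as $L$ grows.

**Proposition 1 (Existence and Welfare).** *In the Consent Market, every $w\ne0$ has a unique best lottery. Every lottery on the menu has $p_0\ge1/L$ and $p_t\le1/\pi_t$ for $t\ge1$. Each subject's expected WTP falls short of its floor-free level by at most*

$$\|w\|_\infty\,\frac{2+\log(mL\|\pi\|_1)}{L}.$$

*If $F$ has a density, average demand converges to average floor-free demand as $L\to\infty$.*

Prices can therefore still manage capacity. The probabilities of treatment $t$ never sum to more than $n/\pi_t$, and prices that clear the floor-free market clear this one in the limit.

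### 4.2 Incentive

The next result limits the exposure to disliked treatments that any design can obtain. Given a treatment $s$, write $w=(\delta,v)$, where $\delta=w_s$ and $v$ collects the other coordinates.

**Proposition 2 (The Cost of Consent).** *Let $p\in\mathcal R$ satisfy $\pi\cdot p\le1$ everywhere. For every $s$ and every $v\in(-\infty,0)^{m-1}$,*

$$\int_0^\infty\frac{1}{\delta^2}\sum_{t\ne s}|v_t|\,p_t(\delta,v)\,d\delta\le\frac1{\pi_s}. \tag{4}$$

Consent alone says that a subject's burden $\sum_{t\neq s}|v_t|p_t$ is at most her gain $\delta p_s$. Inequality (4) says much more. The ratio of burden to $\delta$, *integrated over* $\log\delta$, is at most one. All orders of magnitude of enthusiasm must share a single unit of probability.

## 5 Information

### 5.1 Precision of RCT and EXAM

**Proposition 3 (Existing Designs).** *Let $F$ be regular. There are constants $c,C>0$, depending only on $F$ and, in part (b), on $r$ and $\pi$, such that for all $n$:*

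*(a) Every RCT has $R_n\ge c$.*

*(b) Posted-price EXAM has*

$$c\Big(\epsilon^2+\min\Big\{1,\frac1{n\epsilon}\Big\}\Big)\le R_n\le C\Big(\epsilon^2+\min\Big\{1,\frac1{n\epsilon}\Big\}\Big).$$

*The best floor is thus of order $n^{-1/3}$, with risk of order $n^{-2/3}$.*

*(c) Every posted menu of at most $J$ lotteries has $R_n\ge c\,n^{-2J/(2J+1)}$.*

With a captive sample, a higher floor moves EXAM toward the RCT's precision. With volunteers, it also drives away a share of the willing proportional to $\epsilon$. Part (c) shows that no bounded number of floors avoids a polynomial loss.

### 5.2 Optimality of the Consent Market

Let $R_n^*(\pi)$ be the infimum of $R_n$ over feasible designs whose lotteries $p_i^P(w)$ all cost at most one at prices $\pi$. At unit prices this restriction is empty, so $R^*_n(\mathbf 1)$ is the best risk of any feasible design.

Write $a^-=\max\{-a,0\}$ and $S(v)=\sum_t\sqrt{v_t^-}$. Define

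$$B_s=\int_{(-\infty,0)^{m-1}}S(v)^2f(w_s=0,\,w_{-s}=v)\,dv,\qquad B(\pi)=\sum_s\pi_sB_s .$$

The number $B_s$ measures the subjects who barely like $s$ and dislike everything else. It is positive and finite for regular $F$. The following is my main result.

**Proposition 4 (Optimality).** *Let $F$ be regular and fix $\pi\in[1,\infty)^m$. As $n\to\infty$,*

$$R_n^*(\pi)=(1+o(1))\,\frac{B(\pi)}{16\rho^2}\,\frac{(\log n)^2}{n}.$$

*The Consent Market with $L=\log(\sqrt n\log n)$ and estimator (3) attains this risk.*

One menu and one estimator are thus asymptotically optimal for every regular $F$. Knowing $F$, adapting to outcomes, and correlating assignments bring no first-order gain. The constant in the introduction is $K=B(\mathbf 1)/(16\rho^2)$. For two treatments with independent standard normal WTP, $K\approx0.035$.

For intuition, group subjects by how many times larger their worst loss is than their best gain. The group with ratio about $2^j$ has mass of order $2^{-j}$ and accepts a disliked treatment with probability at most of order $2^{-j}$. Each group therefore adds variance of order at least $1/n$, and about $\frac12\log_2n$ groups are too large to ignore. This gives one logarithm. By (4), the groups must share one unit of compensation, which gives the second.

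The next result confirms that the second logarithm is the cost of private information. It also shows that the rate does not come from rough outcome functions.

**Proposition 5 (Sources of the Logarithms).** *Let $F$ be regular.*

*(a) If WTP is observed, so that only the first constraint in (2) applies, the best risk is $(1+o(1))B(\mathbf 1)\log n/(8\rho^2n)$.*

*(b) Let WTP be private and fix $k\ge1$. Suppose each $E[Y(t)\mid w]$ is known to have partial derivatives of orders $1,\dots,k$ bounded by one. The best risk of a feasible design remains of order $(\log n)^2/n$.*

### 5.3 Arbitrary Populations

Now let $F$ be arbitrary and fix a treatment $t$. Let $R^*_{n,t}$ be the infimum, over feasible designs and estimators, of the worst-case mean squared error for $\tau_t$ alone.

Let $\mathcal H$ be the set of measurable functions $h$ with $0\le h\le1_W$, and define

$$\mathrm{Rev}_t(h)=\sup_{p\in\mathcal R}E[h(w)^2p_t(w)],\qquad \omega=\sup\{Eh:\ h\in\mathcal H,\ n\,\mathrm{Rev}_t(h)\le1\}.$$

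To a subject who dislikes $t$, the probability $p_t$ is a payment. So $\mathrm{Rev}_t(h)$ is the best revenue of a monopolist who sells chances at the other treatments, is paid in chances of $t$, and faces buyers distributed as $h^2dF$.

**Proposition 6 (Information as Revenue).** *For every $F$ with $\rho>0$, every $m\ge2$, and every $n$,*

$$\frac{\omega^2}{64\rho^2}\le R^*_{n,t}\le\frac{9\omega^2}{\rho^2}.$$

*The upper bound is achieved by applying one rule, which may depend on $F$ and $n$, independently to all subjects.*

To make this explicit, define a willing subject's *reluctance* as $\xi(w)=1+w_t^-/\max_sw_s$. For $j\ge0$, let $\mu_j$ be the probability of $A_j=\{w\in W:2^j\le\xi(w)<2^{j+1}\}$. Put

$$\sigma_n=\sum_{j\ge0}\min\Big\{\mu_j,\sqrt{2^j\mu_j/n}\Big\}.$$

**Corollary 1.** *For every $F$ with $\rho>0$:*

*(a) $R^*_{n,t}\le18\sigma_n^2/\rho^2$, which tends to zero.*

*(b) If $m=2$, then also $R^*_{n,t}\ge\sigma_n^2/(320\rho^2)$. In this case, error $O(1/n)$ is attainable if and only if $\sum_j\sqrt{2^j\mu_j}<\infty$.*

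*(c) If WTP is observed, error $O(1/n)$ is attainable if and only if $\sum_j2^j\mu_j<\infty$.*

For example, let $m=2$ and $\mu_j\propto2^{-j}(j+1)^{-2}$. Private information alone then rules out root-$n$ estimation.

## 6 Takeaway and Future Directions

With at least two treatments, artificial money can buy enough consent to estimate effects on the whole willing population. For regular WTP distributions, the mean squared error must exceed the usual $1/n$ by a factor of order $(\log n)^2$. EXAM attains this limit, including its constant, once its floor is replaced by a charge for log variance.

Several limitations remain. Proposition 4 is asymptotic and involves slowly growing logarithms, so it does not show that the Consent Market beats a well-tuned EXAM at a given sample size. I assume that treatments are unavailable outside the trial and that enrolling is costless or exactly reimbursed. I also assume that subjects weigh small probabilities linearly. Enrollment costs, probability weighting, and prices personalized by predicted effects are natural next steps.

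## A Appendix: Proofs

Write $V(p)=\sum_{t=1}^m1/p_t$. For $w\in W$, write

$$\lambda_0(w)=\max_t\frac{w_t}{\pi_t},\qquad G(w)=\frac{S(w)^2}{\lambda_0(w)}.$$

Then $\lambda_0$ is the subject's floor-free welfare, and $\sum_tw_t^-\le\lambda_0G$. Set $G=0$ outside $W$.

### A.1 Three Lemmas

For $h\in\mathcal H$, let $P_h$ be the law under which $Y(t)$ given $w$ is Bernoulli with mean $(1+h(w))/2$ and all other potential outcomes are zero.

**Lemma 1.** *If a design satisfies $\sum_iE[h^2p_{it}^{P_h}]\le1$, every estimator of $\tau_t$ has mean squared error at least $(Eh)^2/(64\rho^2)$ under $P_0$ or $P_h$.*

*Proof.* The Kullback–Leibler divergence of Bernoulli$((1+h)/2)$ from Bernoulli$(1/2)$ is at most their chi-square divergence, which is $h^2$. Reports, the seed, and the assignment kernels are the same under both laws. By the chain rule, the divergence between the laws of the data is at most $\sum_iE[h^2p^{P_h}_{it}]\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2<3/4$.

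The two values of $\tau_t$ differ by $d=Eh/(2\rho)$, so the two squared errors of any estimate sum to at least $d^2/2$. Integrating against the minimum of the two laws shows that the two risks sum to at least $d^2/8$. One of them is at least $d^2/16$. ∎

**Lemma 2.** *Suppose the enrolled types form a set $A\subset W$ with $\alpha=F(A)>0$. Suppose their arms are drawn independently from lotteries $p(w)$ that give every arm positive probability. For every $P$, estimator (3) satisfies*

$$\sum_tE(\hat\tau_t-\tau_t)^2\le\Big(1+\frac3{n\alpha}\Big)\frac{E[(V+m/p_0)1_A]}{4n\alpha^2}+\frac{4mF(W\setminus A)^2}{\rho^2}+me^{-n\alpha}.$$

*Proof.* Given $N\ge1$, the summands in (3) are iid. Their mean is $E[Y(t)-Y(0)\mid A]$, which is within $2F(W\setminus A)/\rho$ of $\tau_t$. Their second moment is at most $\frac14E[1/p_t+1/p_0\mid A]$.

For $N\ge1$ we have $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$. Since $N$ is binomial, this gives

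$$E[1\{N\ge1\}/N]\le\frac1{n\alpha}+\frac3{(n\alpha)^2}.$$

Finally, $\Pr(N=0)\le e^{-n\alpha}$ and $|\tau_t|\le1$. Sum over $t$. ∎

**Lemma 3.** *If $F$ is regular, then $xF(G>x)\to B(\pi)$ as $x\to\infty$. Consequently $F(G\ge x)=O(1/x)$ and $E\min\{G,x\}=(B(\pi)+o(1))\log x$.*

*Proof.* Split $W$ according to the almost surely unique $s$ that maximizes $w_s/\pi_s$, and substitute $w_s=y/x$. This gives

$$xF(G>x)=\sum_s\int_{\mathbb R^{m-1}}\int_0^{\pi_sS(v)^2}f(y/x,v)\,1\Big\{\frac{v_t}{\pi_t}<\frac{y}{\pi_sx}\text{ for all }t\ne s\Big\}\,dy\,dv .$$

The integrand is at most $C(1+\|v\|)^{-m-1}$. This bound is integrable over the region because $S(v)^2\le m\|v\|_1$. Dominated convergence gives the limit $\sum_s\pi_sB_s$. The last claim follows from $E\min\{G,x\}=\int_0^xF(G>y)\,dy$. ∎

### A.2 Proofs of the Propositions

#### Proof of Proposition 1

On $\Delta$ we have $V\ge m^2\ge4$. So (1) implies $\sum_tp_t\le\pi\cdot p\le1-1/L$ and $V\le e^L$. This proves the probability bounds and shows that the menu is a compact subset of the interior of $\Delta$. The lottery with all entries $1/(2\|\pi\|_1)$ satisfies (1) strictly.

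The function $\log V=\log\sum_t\exp(-\log p_t)$ is strictly convex. Indeed, log-sum-exp is convex and strictly increasing, and $-\log$ is strictly convex. The midpoint of two distinct best lotteries would therefore satisfy (1) strictly and could be improved when $w\neq0$. So the best lottery is unique, and hence continuous in $w\ne0$.

The welfare claim is trivial for $w\notin W$. For $w\in W$, let $s$ attain $\lambda_0$ and put $x=(1+\log(mL\|\pi\|_1))/L$. If $x>1$, the claim holds because $\lambda_0\le\|w\|_\infty$. Otherwise, give every treatment probability $1/(L\|\pi\|_1)$ and add $(1-x)/\pi_s$ to treatment $s$. This lottery has $\pi\cdot p=1-x+1/L$ and $V\le mL\|\pi\|_1$, so it is on the menu. Its value is at least $\lambda_0-(x+1/L)\|w\|_\infty$.

Chosen lotteries lie in the compact floor-free menu, and their values converge to its maximum. For almost every $w$ that maximum has a unique maximizer, so the lotteries converge to it. Bounded convergence gives the last claim. ∎

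#### Proof of Proposition 2

Let $U(\delta)=w\cdot p(w)$ at $w=(\delta,v)$. By (2),

$$U(\delta')\ge U(\delta)+(\delta'-\delta)\,p_s(\delta,v).$$

So $U$ is convex and Lipschitz, with $U'=p_s$ almost everywhere. Hence, for almost every $\delta>0$,

$$\frac{d}{d\delta}\frac{U(\delta)}{\delta}=\frac{\delta p_s-U}{\delta^2}=\frac1{\delta^2}\sum_{t\ne s}|v_t|p_t .$$

Also $0\le U(\delta)/\delta\le p_s\le1/\pi_s$. Integrate over compact subintervals of $(0,\infty)$ and take limits. ∎

#### Proof of Proposition 3

*(a)* Let $t\ge1$ maximize $r_t$. Every subject in $\{w\in W:w_t<-\sum_{s\ne t}|w_s|\}$ refuses. Each of these $m$ sets has positive probability and does not depend on $r$. Apply Lemma 1 to its indicator.

*A bound used in (b) and (c).* For $x\in(0,1]$, let $Q_x=(0,x)\times[-2,-1]^{m-1}$. Regularity gives $F(Q_x)\ge c_1x$ for some $c_1>0$. Call $\ell(p)=\sum_{t\ge2}p_t$ the *load* of a lottery. A subject in $Q_x$ accepts only lotteries with load below $x$.

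Suppose $p_2\le y$ on $Q_x$. Lemma 1 with $t=2$ and $h=\min\{1,(nyF(Q_x))^{-1/2}\}1_{Q_x}$ gives

$$R_n\ge c_2\min\Big\{x^2,\frac{x}{ny}\Big\}, \tag{5}$$

where $c_2>0$ depends only on $F$, and $1/0=\infty$.

*(b)* Every lottery on the menu has load at least $\epsilon$, so (5) applies with $(x,y)=(\epsilon,0)$. A subject in $Q_1$ buys none of treatment 2, so (5) also applies with $(x,y)=(1,\epsilon/r_{\min})$. Together these give the lower bound.

For the upper bound, note that $R_n\le m$, which settles the case $q>1/2$. If $q\le1/2$, a willing subject can obtain at least

$$(1-q)\lambda_0-q\sum_tw_t^-\ge\lambda_0(1/2-qG).$$

So $F(W\setminus A)\le F(G\ge1/(2q))=O(\epsilon)$ by Lemma 3. Every arm has probability at least $\epsilon$, and $A$ contains the positive orthant. Lemma 2 gives $R_n=O(\epsilon^2+1/(n\epsilon))$. Combine this with $R_n\le m$.

*(c)* Let $\ell_1<\dots<\ell_k$ be the menu's distinct loads in $(0,1)$, so that $k\le J$. Put $\ell_0=0$ and $\ell_{k+1}=1$. On $Q_{\ell_{j+1}}$ we have $p_2\le\ell_j$. With $R'=R_n/c_2$, inequality (5) gives

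$$\ell_{j+1}\le\max\{\sqrt{R'},\,nR'\ell_j\}.$$

By induction, $1\le\sqrt{R'}\max\{1,nR'\}^J$. This implies $R'\ge n^{-2J/(2J+1)}$. ∎

#### Proof of Proposition 4

**Step 1: The variance of a chosen lottery.** Fix $w\in W$. Her best lottery is interior to $\Delta$, and the convex constraint (1) has a strictly feasible point. So there is $\lambda>0$ with

$$w_t=\lambda\Big(\pi_t-\frac1{LVp_t^2}\Big)\quad\text{for all }t .$$

In particular $\lambda>\lambda_0$. Therefore

$$\frac1{p_t}=\sqrt{LV}\sqrt{\pi_t-w_t/\lambda}\le\sqrt{LV}\Big(\sqrt{\pi_t}+\sqrt{w_t^-/\lambda_0}\Big).$$

Summing over $t$ gives $V\le L(\kappa+\sqrt G)^2$, where $\kappa=\sum_t\sqrt{\pi_t}$. Also $V\le e^L$. For every $\eta>0$, it follows that

$$V\le(1+\eta)L\min\{G,e^L\}+(1+1/\eta)L\kappa^2 .$$

By Lemma 3, and since $\eta$ is arbitrary, $E[V1_A]\le(B(\pi)+o(1))L^2$.

**Step 2: Enrollment.** Let $s$ attain $\lambda_0$. Consider the lottery with $p_s=1/(\pi_sL)$ and $p_t=z=me^{2-L}$ for $t\ne s$. For large $L$ we have $z\|\pi\|_1\le1/L$. Then $z\le p_s$, $\pi\cdot p\le2/L$, and $V\le m/z=e^{L-2}$, so this lottery is on the menu.

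Its value is at least $\lambda_0(1/L-zG)$. Every willing subject with $G<1/(Lz)$ therefore enrolls, and no subject outside $W$ does. By Lemma 3,

$$F(W\setminus A)=O(Le^{-L})=O(n^{-1/2}).$$

**Step 3: The upper bound.** Apply Lemma 2, using Steps 1 and 2, $1/p_0\le L$, and $\alpha\to\rho$. The risk is at most $(1+o(1))B(\pi)L^2/(4\rho^2n)$. Since $L\sim\frac12\log n$, this is the stated expression.

**Step 4: A hard family of populations.** Fix $\gamma,a\in(0,1/2)$, $\eta>0$, and a cube $Q=[-k,-1/k]^{m-1}$ with $k>1$. Take $n$ large enough that $\Lambda=\log(\eta n^\gamma)>0$. The sets

$$E_s=\{w:\ n^{-\gamma}\le w_s\le\eta,\ w_{-s}\in Q\}$$

are disjoint subsets of $W$. Define

$$h_t(w)=\sum_{s\ne t}1_{E_s}(w)\,\frac{\pi_s\sqrt{|w_t|}\,S(w_{-s})}{w_s}.$$

Let $b_-$ and $b_+$ be the values of $\sum_s\pi_s\int_QS(v)^2g_s(v)\,dv$ when $g_s(v)$ is, respectively, the minimum and the maximum of $f(w_s=\delta,w_{-s}=v)$ over $\delta\in[0,\eta]$.

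On $E_s$ we have

$$\sum_th_t=\frac{\pi_sS^2}{w_s},\qquad \sum_th_t^2p_t=\frac{\pi_s^2S^2}{w_s^2}\sum_{t\ne s}|w_t|p_t .$$

Integrate these identities, using Proposition 2 for the second. This gives

$$\sum_tEh_t\ge b_-\Lambda,\qquad\sum_tE[h_t^2p_t]\le b_+\quad\text{for all }p\in\mathcal R\text{ with }\pi\cdot p\le1. \tag{6}$$

Let $H=\max_t\sup h_t$, which is $O(n^\gamma)$. For $\theta\in[-a/H,a/H]^m$, let $Y(0)=0$. Given $w$, let the $Y(t)$ be independent Bernoulli variables with means $\nu_t(w)=\frac12+\theta_th_t(w)$. Then $\tau_t=\frac12+\theta_tEh_t/\rho$.

Give the $\theta_t$ independent squared-cosine prior densities that vanish at $\pm a/H$. Each has Fisher information $I_0\le10H^2/a^2=o(n)$.

**Step 5: The lower bound.** Fix any design allowed in $R_n^*(\pi)$ and any estimator. We may assume that the estimator takes values in $[-1,1]^m$. The assignment kernels do not involve $\theta$, so the score of the data for $\theta_t$ is

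$$\sum_i1\{D_i=t\}\,h_t(w_i)\,\frac{Y_i-\nu_t(w_i)}{\nu_t(w_i)(1-\nu_t(w_i))}.$$

Its terms are martingale differences. Let $Z_t$ be this score plus the score of the prior. Let $I_t$ be the average of $E[h_t^2p^{\theta}_{it}]$ over $i$ and the prior. Under the joint law of $\theta$ and the data,

$$EZ_t^2\le\frac{nI_t}{1/4-a^2}+I_0 .$$

By (6), $\sum_{t\ge1}I_t\le b_+$.

Integration by parts in $\theta_t$ gives $E[(\hat\tau_t-\tau_t)Z_t]=Eh_t/\rho$. Apply the Cauchy–Schwarz inequality first for each $t$, which is the van Trees bound, and then across $t$:

$$\sum_tE(\hat\tau_t-\tau_t)^2\ge\sum_t\frac{(Eh_t)^2}{\rho^2EZ_t^2}\ge\frac{b_-^2\Lambda^2}{\rho^2\big(nb_+/(1/4-a^2)+mI_0\big)}. \tag{7}$$

The right side does not depend on the design, and worst-case risk is at least Bayes risk. Hence

$$\liminf_n\frac{nR_n^*(\pi)}{(\log n)^2}\ge\Big(\frac14-a^2\Big)\frac{\gamma^2b_-^2}{\rho^2b_+}.$$

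Let $\eta\to0$ and then $k\to\infty$, so that $b_-^2/b_+\to B(\pi)$. Finally, let $a\to0$ and $\gamma\to1/2$. ∎

#### Proof of Proposition 5

*(a)* Set $\pi=\mathbf 1$. On $E_s$, consent gives $\sum_{t\ne s}|w_t|p_t\le w_s$. So (6) and (7) hold with $b_+\Lambda$ in place of $b_+$. The same limits give the lower bound.

For the upper bound, fix $\eta\in(0,1/2)$ and enroll $A=\{w\in W:G\le\sqrt n\}$. For a subject with favorite treatment $s$, set

$$p_s=1-2\eta,\qquad p_t=\frac{1-2\eta}{m/\eta+\sqrt{w_t^-}\,S(w)/w_s}\quad(t\ne s).$$

Then $\sum_{t\ne s}p_t\le\eta$, so $p_0\ge\eta$. Also $\sum_tw_t^-p_t\le(1-2\eta)w_s$, so she consents. Finally,

$$V\le\frac{G+1+m^2/\eta}{1-2\eta}.$$

Lemmas 2 and 3 bound the risk by $(1+o(1))B(\mathbf 1)\log n/(8(1-2\eta)\rho^2n)$. Let $\eta\to0$.

*(b)* The upper bound follows from Proposition 4. For the lower bound, let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\chi\not\equiv0$ be smooth, with values in $[0,1]$ and support in $[-2,-1]^{m-1}$. With $\delta_n=n^{-1/(2k+2)}$, define

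$$h(w)=\frac{a}{\sqrt n}\,\chi(w_{-1})\,\frac{\psi(w_1/\delta_n)-\psi(w_1)}{w_1}$$

for $w_1>0$, and $h=0$ otherwise.

This function and its derivatives up to order $k$ are bounded by a constant times $an^{-1/2}\delta_n^{-k-1}=a$. By Proposition 2, $nE[h^2p_2]\le a^2\sup f$ for every $p\in\mathcal R$.

For a small fixed $a>0$, therefore, $P_0$ and $P_h$ satisfy the smoothness restriction and Lemma 1 applies with $t=2$. The numerator $\psi(w_1/\delta_n)-\psi(w_1)$ equals one on $[2\delta_n,1]$. So $Eh$ is at least a constant times $n^{-1/2}\log n$ for large $n$. ∎

#### Proof of Proposition 6

The lower bound is Lemma 1, applied to every $h$ with $n\,\mathrm{Rev}_t(h)\le1$.

For the upper bound, note that $\omega>0$, because $h=1_W/\sqrt n$ is allowed. Define

$$\Phi(p,h)=2Eh-n\omega E[h^2p_t]\qquad\text{on }\mathcal R\times\mathcal H .$$

I use Fan's (1953) minimax theorem. It states that $\inf_p\max_h\Phi=\max_h\inf_p\Phi$ if $\Phi$ is convex in $p$ on a convex set, and concave and upper semicontinuous in $h$ on a compact convex set.

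Here $\mathcal R$ is convex and $\Phi$ is affine in $p$. The set $\mathcal H$ is convex and weakly compact in $L^2(F)$. The function $\Phi$ is concave and norm-continuous in $h$, and hence weakly upper semicontinuous. Thus

$$\inf_p\max_h\Phi=\max_h\{2Eh-n\omega\,\mathrm{Rev}_t(h)\}.$$

Put $z=\sqrt{n\,\mathrm{Rev}_t(h)}$. If $z\le1$, the expression in braces is at most $2\omega$. If $z>1$, then $h/z$ is allowed in the definition of $\omega$, so the expression is at most $\omega(2z-z^2)\le\omega$. Hence some $p\in\mathcal R$ has $\Phi(p,h)\le3\omega$ for all $h$.

Take $h=1_W\min\{1,1/(n\omega p_t)\}$. Since $n\omega h^2p_t\le h$, we get $Eh\le3\omega$. Let $A=\{w\in W:n\omega p_t(w)\ge1\}$, and put

$$x=F(W\setminus A),\qquad y=E\Big[\frac{1_A}{n\omega p_t}\Big].$$

Then $x+y=Eh\le3\omega$.

Apply the rule $p/2\in\mathcal R$ to every subject. Its control probability is at least $1/2$. Estimate $\tau_t$ by summing the terms of (3) over subjects in $A$ and dividing by $n\rho$. The absolute bias is at most $x/\rho$. The variance is at most

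$$\frac{E[1_A(2/p_t+2)]}{4n\rho^2}\le\frac{\omega y}{\rho^2}.$$

The mean squared error is therefore at most $(x^2+\omega y)/\rho^2\le9\omega^2/\rho^2$. ∎

#### Proof of Corollary 1

*(a)* Fix $j$ and put $z=2^{-j-1}$. Post the $m$ lotteries that give $t$ with probability $z$ and a treatment of the subject's choice otherwise. A subject in $A_j$ obtains at least $(1-z\xi)\max_sw_s>0$. So this rule has $p_t\ge z$ on $A_j$.

If $n\,\mathrm{Rev}_t(h)\le1$, it follows that $E[h^21_{A_j}]\le2^{j+1}/n$. By Cauchy–Schwarz and $h\le1$,

$$E[h1_{A_j}]\le\min\Big\{\mu_j,\sqrt{2^{j+1}\mu_j/n}\Big\}.$$

Hence $\omega\le\sqrt2\,\sigma_n$, and Proposition 6 gives the bound. Dominated convergence gives $\sigma_n\to0$.

*(b)* Let $s$ be the other treatment and fix $p\in\mathcal R$. For $x\ge0$, put

$$u(x)=\max\Big\{0,\ \sup_{w'}\big(p_s(w')-xp_t(w')\big)\Big\},\qquad u_j=u(2^j-1).$$

The function $u$ is nonincreasing, with values in $[0,1]$.

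Take $w\in A_j$ with $j\ge1$. Then $w_s>0>w_t$, and $x=-w_t/w_s$ lies in $[2^j-1,2^{j+1}-1)$. By (2), $u(x)=p_s(w)-xp_t(w)$. Therefore

$$u_{j-1}\ge u(x)+(x-2^{j-1}+1)\,p_t(w)\ge u_{j+1}+2^{j-1}p_t(w).$$

Telescoping gives

$$\sum_{j\ge0}2^j\sup_{A_j}p_t\le1+2(u_0+u_1)\le5 .$$

On each $A_j$ with $\mu_j>0$, let $h=5^{-1/2}\min\{1,\sqrt{2^j/(n\mu_j)}\}$. Let $h=0$ elsewhere. Then $n\,\mathrm{Rev}_t(h)\le1$ and $Eh=\sigma_n/\sqrt5$, so Proposition 6 gives the bound. The criterion follows because $\sqrt n\,\sigma_n$ increases to $\sum_j\sqrt{2^j\mu_j}$.

*(c)* The proof of Proposition 6 uses only that $\mathcal R$ is convex and closed under halving. It therefore applies to the rules that satisfy the consent constraint alone.

The largest $p_t$ to which $w\in W$ consents is $1/\xi(w)$, so revenue becomes $E[h^2/\xi]$. Cauchy–Schwarz gives $n\omega^2\le E[\xi1_W]$.

Conversely, let $T=W\cap\{\xi\le k\}$ have positive probability. For large $n$, the function $h=\xi1_T/\sqrt{nE[\xi1_T]}$ is allowed and gives $n\omega^2\ge E[\xi1_T]$. Hence $n\omega^2\to E[\xi1_W]$. This limit is finite exactly when $\sum_j2^j\mu_j$ is. ∎
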